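# Stable Regular Conditional Distributions

Claude

*Autonomous unpublished manuscript*

### Via Lipschitz Retractions onto the Wasserstein Space

**Abstract.** Approximation schemes with negative weights turn a regular conditional distribution (RCD) into a family of signed measures. We determine when these can be converted back into probability measures stably. The 1-Wasserstein space over a proper metric space $Y$ is a Lipschitz retract of its Arens–Eells space if and only if $Y$ has uniformly separating random partitions at every scale. On finite sets, the retraction is an explicit multiscale attention layer. For closed $Y\subseteq\mathbb R^D$ its Lipschitz constant is $O(\sqrt D)$, whatever the number and position of the atoms, and no retraction over the cube has constant below $D^{1/4}/24$. Error and stability bounds for Banach-valued approximation therefore pass to RCDs at the cost of a factor $O(\sqrt D)$. We also construct a compact space whose Wasserstein space is not a Lipschitz retract of any Banach space. This separates signed from positive Lipschitz extension.

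**Keywords:** Regular Conditional Distributions · Wasserstein Space · Lipschitz-Free Spaces · Lipschitz Retractions · Random Partitions · Attention.

**MSC (2020):** 41A65 · 49Q22 · 46B80 · 54C15 · 68T07

## 1 Introduction

An RCD with finite first moments is a map into the Wasserstein space $\mathcal P_1(Y)$. Kratsios [12] proved that probabilistic transformers approximate continuous maps of this kind. His proof places $\mathcal P_1(Y)$ inside the Arens–Eells space and returns by an approximate metric projection onto the hull of finitely many measures. The Lipschitz bound for that projection depends on the hull and diverges as the tolerance tends to zero.

This paper studies whether such a loss is necessary. Write $\mathcal A(Y)$ for the completion of the signed measures of mass one in the Kantorovich–Rubinstein norm $\|\cdot\|$. It is a translate of the Arens–Eells space, and it contains $\mathcal P_1(Y)$ isometrically. Three problems guide us.

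1. **Problem 1 - Stable Output Layers.** A network with a linear last layer, normalized to mass one, outputs a point of $\mathcal A(Y)$. *Is there a map $\mathcal A(Y)\to\mathcal P_1(Y)$ which fixes every probability measure and whose Lipschitz constant does not depend on the number of atoms?*

2. **Problem 2 - Stable High-Order Approximation.** Linear schemes with convex weights cannot exploit more than two derivatives of the target. *Can RCDs be approximated at the rates of signed schemes, while remaining Lipschitz in the input and in the data?*

3. **Problem 3 - Linear Latent Spaces.** Another linearization might succeed where $\mathcal A(Y)$ fails. *Can $\mathcal P_1(Y)$ always be encoded in some Banach space, and decoded from all of that space, by Lipschitz maps?*

The usual normalizations fail Problem 1 on three points of the line. Let
$$\nu_\theta=\tfrac12\delta_0+\tfrac12\delta_1+\theta(\delta_0-\delta_\epsilon),$$
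so that $\|\nu_\theta-\nu_0\|=\theta\epsilon$. For small $\theta>0$, clipping and renormalizing moves mass about $\theta/2$ from $1$ to $0$. So does Euclidean projection onto the simplex. Both maps have Lipschitz constant at least $1/(2\epsilon)$.

**Informal Theorem 1 (Positivity Can Be Restored Stably).** *Problem 1 has a positive answer exactly when, at every scale, $Y$ can be randomly cut into pieces of that diameter so that nearby points are rarely separated. For $Y\subseteq\mathbb R^D$ the Lipschitz constant is $O(\sqrt D)$.*

This also solves Problem 2. The answer to Problem 3 is negative.

**Informal Theorem 2 (No Linear Latent Space in General).** *There is a compact $Y$ such that $\mathcal P_1(Y)$ is not a Lipschitz retract of any Banach space.*

**Connection to Lipschitz Extension.** The closest earlier result is due to Lee and Naor [13], in the transport formulation of Ohta [18] and of Ambrosio and Puglisi [1]. If $Y$ is a complete doubling subset of a metric space $X$, then some Lipschitz map $X\to\mathcal P_1(Y)$ sends each $y\in Y$ to $\delta_y$. For $X=\mathcal A(Y)$ this map is only guaranteed to fix the point masses. A retraction must fix all of $\mathcal P_1(Y)$, which is infinite-dimensional when $Y$ is infinite.

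**Connection to Tree Methods.** Noisy signed counts can be repaired from the top down on a hierarchical partition, as in [9]. Passing from $N$ points to random trees costs a factor $O(\log N)$ [6]. An unbounded loss is unavoidable on this route even in the plane, because the planar transportation metric does not embed into $L_1$ [17]. Our layer also works from the top down, but it uses overlapping cells and a stopping rule that keeps losses from accumulating over the scales.

### The Witnessed Attention Layer

For a finite partition of unity $\phi=(\phi_i)_{i\in I}$, write
$$\mathrm{He}_\phi(x,y)^2=\sum_i\Big(\sqrt{\phi_i(x)}-\sqrt{\phi_i(y)}\Big)^2 .$$

**Definition 1 (Attention Pattern).** A *$(\beta,\Delta)$-attention pattern* on a finite metric space $S$ is a finite partition of unity $\phi$ whose supports have diameter at most $\Delta$ and which satisfies $\mathrm{He}_\phi(x,y)\le\beta\, d(x,y)/\Delta$.

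Let $\Delta_k=4^{-k}\operatorname{diam}S$, and let $K$ be the first index for which $\Delta_K$ is less than every nonzero distance in $S$. For $1\le k\le K$, fix a $(\beta,\Delta_k)$-attention pattern $(\phi^k_i)_{i\in I_k}$. Define sets of *nodes* $V_k$ and functions $\Phi_w$ by
$$V_0=\{*\},\quad \Phi_*=1,\qquad V_k=V_{k-1}\times V_{k-1}\times I_k,\quad \Phi_{(v,v',i)}=\Phi_v\,\Phi_{v'}\,\phi^k_i .$$
The node $w=(v,v',i)$ has *parent* $\hat w=v$ and *witness* $v'$. Choose an anchor $y_w\in\operatorname{supp}\Phi_w$, arbitrarily if $\Phi_w\equiv0$.

**Definition 2 (Witnessed Attention).** For $\nu\in\mathcal A(S)$ put $m_w=\langle\nu,\Phi_w\rangle$. For nodes $v$ of level less than $K$ put
$$Z_v=\sum_{\hat w=v}m_w^+,\qquad \gamma_v=m_v^+/Z_v\quad(0/0=0).$$
Starting from $q_*=1$, define recursively, for $w=(v,v',i)$,
$$t_v=q_v\gamma_v,\qquad q_w=t_v\,t_{v'}\,\mathbf 1\{m_w>0\}.$$
With $P_w=q_wm_w$, the *witnessed attention layer* is
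$$R_S(\nu)=\delta_{y_*}+\sum_{w\ne *}P_w\,(\delta_{y_w}-\delta_{y_{\hat w}}).\tag{1}$$

One samples from $R_S(\nu)$ by walking down from $*$. At $v$, propose a child $w$ with probability $m_w^+/Z_v$, and accept it with probability $t_{v'}$, the score of its witness. On rejection, or on reaching level $K$, output the current anchor.

Without witnesses, every scale at which negative mass is discarded could add a constant to the Lipschitz bound. The witness squares the survival probability at each level, and this makes those contributions summable.

### 1.1 Notation

Output spaces $Y$ are complete and separable, with at least two points. A space is *proper* if its closed balls $B(x,r)$ are compact. We write $a^+=\max\{a,0\}$ and $\langle\nu,g\rangle=\int g\,d\nu$. Three quantities in $[1,\infty]$ are used throughout.

- $\rho(Y)$ is the infimum of the Lipschitz constants of retractions $\mathcal A(Y)\to\mathcal P_1(Y)$.
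- $\mathsf H(Y)$ is the infimum of the $\beta$ such that every finite $S\subseteq Y$ has a $(\beta,\Delta)$-attention pattern for every $\Delta>0$.
- $\mathrm{SEP}(Y)$ is the *separation modulus* [2, 15], taken over finite subsets. It is the infimum of the $\beta$ such that every finite $S\subseteq Y$ has, for every $\Delta>0$, a random partition $\Pi$ into cells of diameter at most $\Delta$ with $\mathbb P(\Pi(x)\ne\Pi(y))\le\beta\,d(x,y)/\Delta$. Here $\Pi(x)$ is the cell containing $x$.

## 2 Main Retraction Results

### 2.1 Lipschitz Retraction: The General Case

**Theorem 1 (Characterization of Stable Output Layers).** *Every proper metric space $Y$ satisfies*
$$\tfrac1{12}\sqrt{\mathrm{SEP}(Y)}\ \le\ \rho(Y)\ \le\ 302\,\mathsf H(Y)\ \le\ 3624\,\mathrm{SEP}(Y)^2 .$$
*In particular, $\mathcal P_1(Y)$ is a Lipschitz retract of $\mathcal A(Y)$ if and only if $\mathrm{SEP}(Y)<\infty$. Moreover:*

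1. ***Explicit Layer:*** *on a finite space $S$, the map (1) is a $302\beta$-Lipschitz retraction onto $\mathcal P_1(S)$.*
2. ***Necessity:*** *the first inequality holds without properness.*

The middle inequality is the heart of the theorem. Its constant involves neither the cardinality of $S$ nor the number $K$ of scales. For hulls of point masses, it replaces the approximate projection of [12] by an exact retraction with a uniform Lipschitz bound.

### 2.2 Arbitrary Latent Spaces

Let $\rho_*(Y)$ be the infimum of $\operatorname{Lip}(j)\operatorname{Lip}(r)$ over all Banach spaces $\mathcal Z$ and all maps
$$j:\mathcal P_1(Y)\to\mathcal Z,\qquad r:\mathcal Z\to\mathcal P_1(Y),\qquad r\circ j=\mathrm{id}.$$
The encoder $j$ may be nonlinear. Clearly $\rho_*(Y)\le\rho(Y)$.

**Theorem 2 (Obstruction for Every Latent Space).** *There is a $c>0$ such that, for infinitely many $N$, some $N$-point metric space has $\rho_*(Y)\ge c\sqrt{\log N}$. There is a countable compact metric space with $\rho_*(Y)=\infty$.*

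Compact convex sets that are not Lipschitz retracts of a given ambient space are known; see Hájek and Medina [8]. In Theorem 2, no change of ambient space or of embedding helps.

## 3 Avoiding the Curse of Dimensionality

### 3.1 The Lipschitz Constant

An $\epsilon$-net of the cube has a number of points exponential in the dimension. The Lipschitz constant of the layer does not depend on this number.

**Corollary 1 (Stability Rates).** *The bounds in Table 1 hold. If $Y$ is an infinite-dimensional Hilbert space, then $\rho(Y)=\infty$.*

| Output space $Y$ | Upper bound on $\rho(Y)$ | Worst-case lower bound |
|---|---|---|
| Closed subset of Euclidean $\mathbb R^D$ | $950\sqrt D$ | $D^{1/4}/24$, whenever $Y$ contains a cube |
| Doubling dimension at most $m$ | $O(m)$ | $\Omega(\sqrt m)$ |
| $N$ points | $O(\log N)$ | $\Omega(\sqrt{\log N})$ |
| Finite weighted planar graph | $O(1)$ | $1$ |

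*Table 1: Lipschitz constants of output layers.*

### 3.2 The Cost of Evaluation

The sum in (1) is very large, but it need not be enumerated.

**Proposition 1 (Polynomial-Time Evaluation).** *Let $S$ have $N$ points, and let $\alpha$ be the ratio of its largest to its smallest nonzero distance. Suppose that routines are given for evaluating $\phi^k_i(y)$ and for sampling $i$ with these probabilities. A randomized algorithm computes $R_S(\nu)$ with expected total variation error at most $\epsilon$. Its number of arithmetic operations and calls is polynomial in $N$, $\alpha$, $|\nu|(S)$ and $1/\epsilon$.*

For the Euclidean patterns of Lemma 3 below, each call costs $O(D)$ elementary evaluations.

## 4 Applications

In Sections 4.1 and 4.2, $R:\mathcal A(Y)\to\mathcal P_1(Y)$ is an $L$-Lipschitz retraction. For closed $Y\subseteq\mathbb R^D$ one may take $L=950\sqrt D$.

### 4.1 Problem 1: Stable Output Layers

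**Corollary 2 (Transfer Principle).** *Let $X$ be any input space, let $f:X\to\mathcal P_1(Y)$, and let $(F_\vartheta)$ be any family of maps $X\to\mathcal A(Y)$. The models $T_\vartheta=R\circ F_\vartheta$ take values in $\mathcal P_1(Y)$ and satisfy*
$$\mathcal W_1(T_\vartheta(x),f(x))\le L\|F_\vartheta(x)-f(x)\|,$$
$$\mathcal W_1(T_\vartheta(x),T_{\vartheta'}(x'))\le L\|F_\vartheta(x)-F_{\vartheta'}(x')\|.$$

One fixed layer thus preserves, up to the factor $L$, approximation errors, moduli of continuity, and sensitivity to parameters or data. It preserves interpolation conditions exactly. In particular, every Lipschitz extension theorem for Banach-valued maps holds for RCDs.

### 4.2 Problem 2: Stable High-Order Approximation

Consider a scheme $\sum_{i=1}^n w_i(x)f(x_i)$ on $[0,1]^p$ with convex weights independent of $f$. Some point $x_*$ has distance at least $c_pn^{-1/p}$ from all nodes. Take $f=(1-u)\delta_y+u\delta_{y'}$ with $y\ne y'$ and $u(x)=|x-x_*|^2/p$. The error at $x_*$ is then at least of order $n^{-2/p}$. This is the classical saturation of positive operators. The retraction removes it without sacrificing stability.

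**Corollary 3 (Stable Approximation of Every Order).** *Let $s\in\mathbb N_+$ and $f:[0,1]^p\to\mathcal P_1(Y)$. Suppose that, for every 1-Lipschitz $g$, the function $\langle f(\cdot),g\rangle$ has continuous partial derivatives of orders $1,\dots,s$ bounded by $M$. Let $x_1,\dots,x_n$ be the uniform grid with $n=(sm+1)^p$ nodes, $m\in\mathbb N_+$.*

*There are functions $\ell_i$, independent of $f$, such that for any data $\mu_i\in\mathcal P_1(Y)$ the RCD*
$$\hat T(x)=R\Big(\sum_i\ell_i(x)\mu_i\Big)$$
*has the following properties, with $C=C(s,p)$.*

1. ***Rate:*** $\sup_x\mathcal W_1(\hat T(x),f(x))\le CL\big(Mn^{-s/p}+\max_i\mathcal W_1(\mu_i,f(x_i))\big)$.
2. ***Stability in the Data:*** *$(\mu_i)\mapsto\hat T$ is $CL$-Lipschitz for the uniform $\mathcal W_1$ metrics.*
3. ***Stability in the Input:*** *if $\mu_i=f(x_i)$, then $\operatorname{Lip}(\hat T)\le CL\operatorname{Lip}(f)$.*

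### 4.3 Problem 3: Signed Versus Positive Extension

Ambrosio and Puglisi [1] distinguish *random projections*, which may be signed, from *strong random projections*, which are probability-valued. The latter correspond to the convex-hull-valued extensions studied in [15, Section 5]. Theorem 2 separates the two notions completely.

**Corollary 4 (Positivity Can Have Infinite Cost).** *There is a compact subset $\mathcal K$ of a separable Banach space $X$ with the following properties.*

1. *Every Lipschitz map from $\mathcal K$ into a Banach space extends to $X$ with the same constant, through a linear extension operator.*
2. *No Lipschitz map $X\to\mathcal P_1(\mathcal K)$ sends each $k\in\mathcal K$ to $\delta_k$.*

## 5 Conclusion

For proper output spaces, the separation modulus decides whether signed predictions can be stably converted into probability measures. In Euclidean space the conversion costs $O(\sqrt D)$ at every resolution. For general compact spaces it can be impossible, whichever Banach space holds the latent representation.

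The characterization is exact, but the quantitative bounds match only up to a power. The growth of $\rho([0,1]^D)$ between $D^{1/4}$ and $D^{1/2}$ remains undetermined.

## Appendix A: Background

For a signed measure $\sigma$ of mass zero with finite first moment, put
$$\|\sigma\|=\sup\{\langle\sigma,g\rangle:\operatorname{Lip}(g)\le1\}.$$
The completion is the Arens–Eells space, and $\mathcal A(Y)$ is its translate by a point mass. We use the following standard facts [20, 21].

- $\mathcal W_1(\mu,\mu')=\|\mu-\mu'\|$. The space $\mathcal P_1(Y)$ is complete, and $\mathcal W_1$ is lower semicontinuous under weak convergence.
- Finitely supported measures are dense in $\mathcal P_1(Y)$ and in $\mathcal A(Y)$. For $S\subseteq Y$, the inclusion $\mathcal A(S)\subseteq\mathcal A(Y)$ is isometric.
- A Lipschitz map from $Y$ into a Banach space has a unique continuous affine extension to $\mathcal A(Y)$, and this extension has the same Lipschitz constant.
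- On a finite space,
$$\|\sigma\|=\min\Big\{\sum_i|c_i|\,d(x_i,y_i):\ \sigma=\sum_ic_i(\delta_{x_i}-\delta_{y_i})\Big\}.\tag{2}$$

A finite metric space is *$\beta$-padded* if, for each $\Delta$, it has a random partition into cells of diameter at most $\Delta$ with $\mathbb P(B(x,\Delta/\beta)\subseteq\Pi(x))\ge\frac12$ for all $x$. This property passes to subsets. It holds with $\beta=O(m)$ in doubling dimension $m$ [7], and with $\beta=O(1)$ for weighted planar graphs [10, 19].

## Appendix B: Proofs of the Main Results

### B.1 Technical Lemmata

**Lemma 1 (Squaring Lemma).** *If $a_0=1$ and $0\le a_k\le a_{k-1}^2$ for $1\le k\le K$, then $\sum_{k=1}^K\sqrt{a_{k-1}-a_k}\le7$.*

*Proof.* Let $J$ be the last index with $a_J\ge\frac12$. For $1\le k\le J$ we have
$$1-a_k\ge1-a_{k-1}^2\ge\tfrac32(1-a_{k-1}).$$
These indices therefore contribute at most
$$\sum_{k\le J}\sqrt{1-a_k}\le\frac{2^{-1/2}}{1-\sqrt{2/3}}<4.$$
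The index $J+1$ contributes at most $1$. The remaining indices contribute at most
$$\sum_{k>J}\sqrt{a_k}\le2^{-1/2}+2^{-1}+2^{-2}+2^{-4}+\dots<2.\qquad∎$$

**Lemma 2 (Products).** *The product $\phi\otimes\psi=(\phi_i\psi_j)_{i,j}$ of two partitions of unity satisfies $\mathrm{He}_{\phi\otimes\psi}^2\le\mathrm{He}_\phi^2+\mathrm{He}_\psi^2$.*

*Proof.* We have $\mathrm{He}_\phi^2=2(1-A_\phi)$, where $A_\phi=\sum_i\sqrt{\phi_i(x)\phi_i(y)}\in[0,1]$. Now $A_{\phi\otimes\psi}=A_\phi A_\psi$ and $1-A_\phi A_\psi\le(1-A_\phi)+(1-A_\psi)$. ∎

The next lemma supplies attention patterns. Part (ii) is the standard passage from padded partitions to Hilbert-valued maps [4, 19].

**Lemma 3 (Attention Patterns).**

*(i) $\mathsf H(\mathbb R^D)\le\pi\sqrt D$.*

*(ii) If all finite subsets of $Y$ are $\beta$-padded, then $\mathsf H(Y)\le2\beta$.*

*(iii) $\mathsf H(Y)\le12\,\mathrm{SEP}(Y)^2$.*

*Proof.* (i) For $z\in\mathbb Z$, let $\phi_z(t)=\cos^2(\frac\pi2(t/r-z))$ when $|t/r-z|<1$, and $\phi_z(t)=0$ otherwise. This is a partition of unity on $\mathbb R$, and $(\sqrt{\phi_z(t)})_z$ moves in $\ell_2$ at speed $\pi/(2r)$. By Lemma 2, the product over the $D$ coordinates has $\mathrm{He}(x,y)\le\pi|x-y|/(2r)$. Its supports have diameter at most $2r\sqrt D$.

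For (ii) and (iii), let $\Pi$ be a random partition of a finite set $S$. Suppose that deterministic functions $f_C\ge0$, indexed by the possible cells, satisfy
$$\mathbb E\sum_{C\in\Pi}f_C(x)^2\ge c^2,\qquad \mathbb E\sum_{C\in\Pi}(f_C(x)-f_C(y))^2\le b^2d(x,y)^2 .$$
Put $F_C=\mathbb P(C\in\Pi)^{1/2}f_C$ and $\phi_C=F_C^2/\|F\|_2^2$. Projection onto the Euclidean ball of radius $c$ is 1-Lipschitz, so $\mathrm{He}_\phi\le(b/c)\,d$.

(ii) Take $f_C(x)=\min\{1,\beta\,d(x,S\setminus C)/\Delta\}$. At most two cells contribute to the second sum. Thus $b=\sqrt2\beta/\Delta$ and $c=2^{-1/2}$ are admissible.

(iii) Let $\beta>\mathrm{SEP}(Y)$ and $r=\Delta/(4\beta)$. Take independent $\beta$-separating partitions $\Pi$ at scale $\Delta/2$ and $\Pi'$ at scale $r$. Let $z(x)$ be the first point of $\Pi'(x)$ in a fixed ordering of $S$, and put $f_C(x)=\mathbb P(z(x)\in C)$. The support of $f_C$ has diameter at most $\Delta/2+2r\le\Delta$.

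Each $|f_C(x)-f_C(y)|$ is at most $\beta d(x,y)/r$, and their sum over a partition is at most twice that. So $b=\sqrt2\beta/r$ is admissible. Also
$$\mathbb Ef_{\Pi(x)}(x)\ge1-2\beta r/\Delta=\tfrac12,$$
so $c=\frac12$ is admissible by Jensen's inequality. Finally, $b/c=8\sqrt2\,\beta^2/\Delta$. ∎

**Lemma 4 (Kleinberg–Tardos Rounding [11]).** *For every finite partition of unity $\phi$ on a finite set, there is a random partition whose cells lie in the supports of the $\phi_i$ and which separates $x$ and $y$ with probability at most $\sum_i|\phi_i(x)-\phi_i(y)|$.*

*Proof.* Draw $(i_n,u_n)$ independently and uniformly from $I\times[0,1]$. Give $x$ the label $i_n$ for the first $n$ with $u_n<\phi_{i_n}(x)$. The first draw that labels $x$ or $y$ labels only one of them with probability
$$\frac{\sum_i|\phi_i(x)-\phi_i(y)|}{\sum_i\max\{\phi_i(x),\phi_i(y)\}}.$$
The denominator is at least $1$. ∎

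### B.2 Proof of the Upper Bound in Theorem 1

We use the notation of Definition 2. Necessarily $\beta\ge1$.

Each family $(\Phi_w)_{w\in V_k}$ is a partition of unity whose supports have diameter at most $\Delta_k$, and $\Phi_v=\sum_{\hat w=v}\Phi_w$. Write $\mathrm{He}_k$ for its Hellinger distance. Lemma 2 gives $\mathrm{He}_k^2\le2\mathrm{He}_{k-1}^2+\beta^2d^2/\Delta_k^2$. Since $\Delta_{k-1}=4\Delta_k$, induction yields
$$\mathrm{He}_k(x,y)\le\sqrt{8/7}\;\beta\,d(x,y)/\Delta_k .\tag{3}$$
Since $\Phi_{(v,v',i)}$ is symmetric in $v$ and $v'$, we also have
$$\sum_{v',i}m^+_{(v,v',i)}=Z_v,\qquad\sum_{v,i}m^+_{(v,v',i)}=Z_{v'} .\tag{4}$$

**Step 1 - The Layer Is a Continuous Retraction**

Since $m_v=\sum_{\hat w=v}m_w$, we have $m_v^+\le Z_v$. Hence $\gamma$, $q$ and $t$ take values in $[0,1]$, and
$$P_v=t_vZ_v,\qquad P_w=t_vt_{v'}m_w^+\quad\text{for }w=(v,v',i).$$
It follows that $\sum_{\hat w=v}P_w\le P_v$. Rearranging (1) gives
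$$R_S(\nu)=\sum_v\Big(P_v-\sum_{\hat w=v}P_w\Big)\delta_{y_v},$$
which is a probability measure.

Suppose that $\nu\ge0$. Then $Z_v=m_v$, and by (4), $m_w>0$ forces $m_v>0$ and $m_{v'}>0$. By induction, $q_w=1$ whenever $m_w>0$. So $P_w=m_w$ for all $w$, and $R_S(\nu)=\sum_{w\in V_K}m_w\delta_{y_w}$. At level $K$ each $\Phi_w$ is supported in $\{y_w\}$, so this measure is $\nu$.

Each $P_w$ is continuous in $\nu$, by induction on the level. Where $Z_vZ_{v'}>0$, use $P_w=P_vP_{v'}m_w^+/(Z_vZ_{v'})$. Elsewhere, use $0\le P_w\le m_w^+\le\min\{Z_v,Z_{v'}\}$.

**Step 2 - Summing Over the Scales**

Fix $\nu$, and put $\lambda_w=q_{\hat w}-q_w\in[0,1]$. For $\sigma$ of mass zero, define the seminorms
$$\Lambda_k(\sigma)=\sum_{w\in V_k}\lambda_w\,|\langle\sigma,\Phi_w\rangle| .$$
We claim that
$$\sum_{k=1}^K\Delta_k\Lambda_k(\sigma)\le15\beta\|\sigma\| .\tag{5}$$

Let $a_k=\sum_{w\in V_k}q_w\Phi_w$, so that $a_0=1$. Using $q_{(v,v',i)}\le q_vq_{v'}$ for the first relation, we have pointwise
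$$a_k\le a_{k-1}^2,\qquad\sum_{w\in V_k}\lambda_w\Phi_w=a_{k-1}-a_k .\tag{6}$$
Factor $\Phi_w(x)-\Phi_w(y)$ as a difference of squares. Cauchy–Schwarz and $\lambda_w^2\le\lambda_w$ give
$$\Lambda_k(\delta_x-\delta_y)\le\mathrm{He}_k(x,y)\Big(\sqrt{a_{k-1}(x)-a_k(x)}+\sqrt{a_{k-1}(y)-a_k(y)}\Big).$$
By (3) and Lemma 1, this proves (5) for $\sigma=\delta_x-\delta_y$, since $14\sqrt{8/7}<15$. The general case follows from (2).

**Comment:** *The witnesses were introduced to obtain the first relation in (6). We now show that (5) controls the whole derivative of the layer.*

Consider a segment $\theta\mapsto\nu+\theta\sigma$, and write $\sigma_w=\langle\sigma,\Phi_w\rangle$. After deleting finitely many values of $\theta$, each $m_w$ is positive, negative or identically zero on each remaining interval. All quantities in Definition 2 are smooth there. A dot denotes $d/d\theta$, and $q$, $\lambda$, $\Lambda$ are evaluated at the current point of the segment.

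For $w=(v,v',i)$ set
$$b_w=m_w^+\,\tfrac{d}{d\theta}(t_vt_{v'}),$$
and set $b_*=0$. Then $\dot P_w=q_w\sigma_w+b_w$. For a 1-Lipschitz function $g$ this gives
$$\frac{d}{d\theta}\langle R_S,g\rangle=\underbrace{\sum_{w\ne*}q_w\sigma_w\big(g(y_w)-g(y_{\hat w})\big)}_{\mathrm{(I)}}+\underbrace{\sum_{w\ne*}b_w\big(g(y_w)-g(y_{\hat w})\big)}_{\mathrm{(II)}} .$$

**Step 3 - The Derivative With the Scores Frozen**

We have $\mathrm{(I)}=\langle\sigma,F\rangle$, where
$$F=g(y_*)+\sum_{w\neq*}q_w\Phi_w\big(g(y_w)-g(y_{\hat w})\big).$$
Summation by parts, using $\Phi_v=\sum_{\hat w=v}\Phi_w$, gives
$$F=\sum_{w\ne*}\lambda_w\Phi_w\,g(y_{\hat w})+\sum_{w\in V_K}q_w\Phi_w\,g(y_w).$$
The last sum equals $a_Kg$, and $\sum_{w\ne*}\lambda_w\Phi_w=1-a_K$ by (6). Hence
$$F=g+\sum_{w\ne*}\lambda_w\psi_w,\qquad\psi_w=\Phi_w\cdot\big(g(y_{\hat w})-g\big).$$

If $w\in V_k$ and $\Phi_w(x)>0$, then $d(x,y_{\hat w})\le\Delta_{k-1}$. Apply this at whichever of $x,y$ has the larger value of $\Phi_w$. We obtain
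$$|\psi_w(x)-\psi_w(y)|\le\Delta_{k-1}|\Phi_w(x)-\Phi_w(y)|+\min\{\Phi_w(x),\Phi_w(y)\}\,d(x,y).$$
Summing over $w$ and using (5),
$$|F(x)-F(y)|\le2d(x,y)+4\sum_k\Delta_k\Lambda_k(\delta_x-\delta_y)\le(2+60\beta)\,d(x,y).$$
Therefore $|\mathrm{(I)}|\le(2+60\beta)\|\sigma\|$.

**Step 4 - The Derivative of the Scores**

Let $B_k=\sum_{w\in V_k}|b_w|$. By (4) and $t\le1$,
$$B_k\le2\sum_{v\in V_{k-1}}Z_v|\dot t_v| .\tag{7}$$

Fix a node $v$ of level less than $K$. If $m_v\le0$ on the interval, then $t_v\equiv0$. Otherwise $m_v\dot q_v=b_v$, and differentiating $Z_v\gamma_v=m_v$ gives
$$Z_v\dot\gamma_v=\sum_{\hat w=v}\big(1-\gamma_v\mathbf 1\{m_w>0\}\big)\sigma_w .$$
Since $t_v=q_v\gamma_v$, it follows that
$$Z_v\dot t_v=b_v+\sum_{\hat w=v}\big(q_v-t_v\mathbf 1\{m_w>0\}\big)\sigma_w .$$
Each coefficient in this sum lies in $[0,\lambda_w]$, because $q_w\le t_v\mathbf 1\{m_w>0\}\le q_v$. Substituting into (7) gives
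$$B_k\le2B_{k-1}+2\Lambda_k(\sigma),\qquad B_0=0 .$$

Put $\Sigma=\sum_k\Delta_kB_k$. Multiplying by $\Delta_k$, summing and using (5), we get $\Sigma\le\frac12\Sigma+30\beta\|\sigma\|$. If $w\in V_k$ and $b_w\ne0$, then $\Phi_w\not\equiv0$, so $d(y_w,y_{\hat w})\le\Delta_{k-1}$. Hence
$$|\mathrm{(II)}|\le4\Sigma\le240\beta\|\sigma\|.$$

Integrate along the segment, using the continuity from Step 1, and take the supremum over $g$. This gives $\operatorname{Lip}(R_S)\le2+300\beta\le302\beta$.

**Step 5 - Passing to Proper Spaces**

Let $\beta>\mathsf H(Y)$. Choose finite sets $S_1\subseteq S_2\subseteq\cdots$ whose union $S_\infty$ is dense, and fix $y_0\in S_1$.

If $\nu$ is finitely supported in $S_\infty$, then $R_{S_n}(\nu)$ is defined for large $n$ and lies within $302\beta\|\nu-\delta_{y_0}\|$ of $\delta_{y_0}$. Since $Y$ is proper, this sequence is tight. Let $R(\nu)$ be its weak limit along a fixed free ultrafilter.

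By lower semicontinuity, $R$ takes values in $\mathcal P_1(Y)$ and is $302\beta$-Lipschitz. It fixes every probability measure finitely supported in $S_\infty$. By density and completeness, it extends to a retraction of $\mathcal A(Y)$. Thus $\rho(Y)\le302\,\mathsf H(Y)$. The last inequality of Theorem 1 is Lemma 3(iii). ∎

### B.3 Proof of the Lower Bound in Theorem 1

Let $R$ be an $L$-Lipschitz retraction, so $L\ge1$. Fix a finite $S\subseteq Y$ and $h>0$. Let $A\subseteq S$ be maximal with pairwise distances at least $2h$. Each $x\in S$ has a point $a(x)\in A$ within distance $2h$.

**Step 1 - Removing Mass From a Net**

Fix $o\in A$, and put $n=|A|$ and $\mu=\delta_o+\sum_{a\in A}\delta_a$. For $x\in S$ define
$$\sigma_x=\mu-nR\big((\mu-\delta_x)/n\big).$$
These signed measures have mass one and satisfy
$$\|\sigma_x-\sigma_y\|\le L\,d(x,y),\qquad\sigma_a=\delta_a\ \ (a\in A),\qquad\sigma_x\le0\ \text{ on }Y\setminus A .\tag{8}$$

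Let $\tau_a=(1-d(\cdot,a)/h)^+$ and $u_a(x)=\langle\sigma_x,\tau_a\rangle$. The sets $\{\tau_a>0\}$ are disjoint. If $z$ and $z'$ lie in those of distinct points $a$ and $a'$, then $\tau_a(z)+\tau_{a'}(z')\le d(z,z')/h$. So every sum $\sum_a\pm\tau_a$ is $1/h$-Lipschitz. Therefore
$$\sum_a|u_a(x)-u_a(y)|\le L\,d(x,y)/h,\qquad\sum_a|u_a(x)|\le1+2L\le3L .\tag{9}$$

**Step 2 - Positive Mass Stays Nearby**

Fix $x$ and let $r=4Lh$. Define
$$\zeta=\big(1-d(\cdot,a(x))/r\big)^+,\qquad g=\sum_a\zeta(a)\tau_a,\qquad\tilde g=\max\{\zeta,g\}.$$
If $\zeta(a)\ge h/r$, then $\zeta(a)\tau_a\le\zeta$. Otherwise $\zeta(a)\tau_a$ is $1/r$-Lipschitz. Hence $\tilde g$ is a maximum of $1/r$-Lipschitz functions.

Moreover $\tilde g\ge g$, with equality on $A$. By (8),
$$\langle\sigma_x,g\rangle\ge\langle\sigma_x,\tilde g\rangle\ge\tilde g(a(x))-2Lh/r=\tfrac12 .$$
Since $\zeta(a)>0$ implies $d(a,x)\le6Lh$, we conclude that
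$$\sum_{a:\,d(a,x)\le6Lh}u_a(x)^+\ge\tfrac12 .$$

**Step 3 - Building the Partition**

Put
$$w_a(x)=u_a(x)^+\min\Big\{1,\Big(2-\frac{d(a,x)}{6Lh}\Big)^+\Big\}.$$
Then $\|w(x)\|_1\ge\frac12$. By (9),
$$\|w(x)-w(y)\|_1\le\Big(\frac Lh+\frac{3L}{6Lh}\Big)d(x,y)\le\frac{3L}{2h}\,d(x,y).$$
So $\phi=w/\|w\|_1$ is a partition of unity that is $6L/h$-Lipschitz into $\ell_1$. Its supports have diameter at most $\Delta=24Lh$. Since $h$ is arbitrary, Lemma 4 gives $\mathrm{SEP}(Y)\le144L^2$. ∎

### B.4 Proof of Theorem 2

Linearization by averaging goes back to Lindenstrauss [14]. Naor and Rabani [16] used graphs and transportation norms to obtain a $\sqrt{\log N}$ lower bound for Lipschitz extension. The difficulty here is that averaging an arbitrary encoder weakens the sign condition in (8). We average only over a sparse net, which keeps that loss small.

Let $h$ be a large integer and $\ell=h^2$. By Erdős and Sachs [5], there is a 3-regular graph $G$ with girth greater than $2\ell+1$ and with $N=O(4^\ell)$ vertices. Let $Y_h$ be its vertex set, with the metric $d=\min\{d_G,\ell\}$. We prove that $\rho_*(Y_h)\ge h/100$, which gives the first assertion.

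Suppose that $r\circ j=\mathrm{id}$, where $j$ is 1-Lipschitz and $r$ is $L$-Lipschitz. We may assume that $1\le L\le h$. Conjugating by a dilation, we may regard $j$ and $r$ as acting on positive measures of any fixed mass $M$, with the same Lipschitz constants.

**Step 1 - Averaging the Encoder**

Let $A$ be maximal with pairwise graph distances greater than $4h$. Every vertex is within $4h$ of $A$. The balls of radius $2h$ about $A$ are disjoint trees, so $|A|\le4^{-h}N$. Fix $o\in A$ and put $e_x=\delta_x-\delta_o$, so that $\|e_x\|\le\ell$.

For an integer $W$, let $\xi_W=\sum_{a\in A}U_ae_a$, with the $U_a$ independent and uniform on $\{1,\dots,W\}$. If a vector-valued map $\Theta$ is bounded by $B$, then telescoping in $U_a$ gives
$$\big\|\mathbb E\big[\Theta(\mu+\xi_W)-\Theta(\mu+\xi_W-e_a)\big]\big\|\le2B/W\qquad(a\in A).\tag{10}$$

Put $b=2L\ell^2|A|$. Take $M$ so large that all the perturbations of $\mu_0=\frac M{|A|}\sum_{a\in A}\delta_a$ used below are positive measures. Define
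$$J(\mu)=\mathbb E\,j(\mu+\xi_{2\ell}),\qquad\Psi=r\circ J .$$
Then $J$ is 1-Lipschitz, and
$$\|\Psi(\mu)-\mu\|\le b,\qquad\|J(\mu+e_a)-2J(\mu)+J(\mu-e_a)\|\le1\quad(a\in A).\tag{11}$$
The first bound follows from $r\circ j=\mathrm{id}$ and $\|\xi_{2\ell}\|\le2\ell^2|A|$. The second is (10) for $\Theta=j(\cdot+e_a)-j$.

Now let $\mu=\mu_0+\xi_{\lceil2b\rceil}$ be random, and define
$$\sigma_x=\delta_o+\mathbb E\Big[\Psi(\mu)-r\big(2J(\mu)-J(\mu+e_x)\big)\Big].$$
These signed measures have mass one, and $x\mapsto\sigma_x$ is $L$-Lipschitz.

Let $a\in A$. By (11), $\sigma_a$ lies within $L$ of $\delta_o+\mathbb E[\Psi(\mu)-\Psi(\mu-e_a)]$. By (10) for $\Theta=\Psi-\mathrm{id}$, the latter lies within $1$ of $\delta_a$. Consequently, for every vertex $x$,
$$\|\sigma_x-\delta_x\|\le(L+1)(4h+1)\le10Lh .\tag{12}$$

Let $\eta$ be the restriction of $\mathbb E\Psi(\mu)$ to $Y_h\setminus A$. Since $r$ takes positive values, $\sigma_x\le\eta$ off $A$. The indicator of $Y_h\setminus A$ is 1-Lipschitz and $\mu$ is supported on $A$, so (11) gives $\eta(Y_h)\le b$.

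**Step 2 - Most of the Measures Are Spread Out**

Call $x$ *good* if $B(x,h)$ misses $A$ and $\eta(B(x,h))\le\frac12$. Balls of radius $h$ have at most $3\cdot2^h$ points. The fraction $\varepsilon$ of vertices that are not good therefore satisfies
$$\varepsilon\le3\cdot2^h(|A|+2b)/N\le3\cdot2^{-h}(1+4h^5).$$

Let $s_i(x)=\sigma_x\{z:d(x,z)\ge i\}$. For a sequence $\kappa$ with $\kappa(0)=0$, write $\kappa'(i)=\kappa(i)-\kappa(i-1)$. Then
$$\langle\sigma_x,\kappa(d(x,\cdot))\rangle=\sum_{i=1}^\ell\kappa'(i)\,s_i(x).\tag{13}$$
Choosing $\kappa'(i)=\operatorname{sgn}s_i(x)$ and using (12) gives $\sum_i|s_i(x)|\le10Lh$. If $x$ is good, then $s_i(x)\ge\frac12$ for $i\le h$.

**Step 3 - Large Girth Prevents Spreading**

Define $\omega$ by $\omega(0)=0$ and $\omega'(i)=1-i/h$ for $1\le i\le h$. Thus $\omega(h-1)=\omega(h)=(h-1)/2$. Let $\omega$ then decrease linearly to $\omega(\ell-1)=0$, and vanish afterwards. The decreasing part has slope at most $1/h$ in absolute value.

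For an edge $xy$, the vertices within distance $\ell-1$ of $\{x,y\}$ induce a tree, and this edge splits it into two sides. Let $f_{xy}$ equal $\omega(d(x,\cdot))$ on the side of $x$, equal $-\omega(d(y,\cdot))$ on the side of $y$, and vanish elsewhere. It changes by at most $1$ along every edge, and its oscillation is at most $\ell$. So it is 1-Lipschitz for $d$. Also $f_{yx}=-f_{xy}$.

A vertex at distance $1\le i<\ell$ from $x$ lies on the side of $y$ for exactly one of the three neighbours $y$ of $x$. Hence
$$\sum_{y\sim x}f_{xy}=\kappa(d(x,\cdot)),\qquad\kappa(0)=0,\quad\kappa(i)=2\omega(i)-\omega(i-1).$$
Summing over $x$ gives
$$\sum_x\langle\sigma_x,\kappa(d(x,\cdot))\rangle=\sum_{\text{edges }xy}\langle\sigma_x-\sigma_y,f_{xy}\rangle\le\tfrac32NL .\tag{14}$$

By construction, $0\le\kappa'(i)\le2$ for $i<h$, and these increments sum to at least $(h-1)/2$. For $i\ge h$ we have $|\kappa'(i)|\le2/h$. By Step 2, the quantity (13) is at least $(h-1)/4-20L$ for good $x$, and at least $-20Lh$ for every $x$. Comparing with (14),
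$$(1-\varepsilon)\frac{h-1}4\le\Big(\frac32+20+20h\varepsilon\Big)L .$$
Since $h\varepsilon\to0$, this forces $L\ge h/100$ for large $h$.

**Step 4 - A Compact Example**

Rescale each $Y_h$ to diameter $2^{-h}$, which does not change $\rho_*$. Glue these spaces at a common base point, measuring distances between different pieces through that point. The resulting space $Y$ is countable and compact.

Collapsing the other pieces is a 1-Lipschitz retraction $Y\to Y_h$. Its push-forward is a 1-Lipschitz retraction $\mathcal P_1(Y)\to\mathcal P_1(Y_h)$. Hence $\rho_*(Y)\ge\rho_*(Y_h)$ for all large $h$. ∎

### B.5 Proof of Corollary 1

The upper bounds follow from Theorem 1, Lemma 3 and the padded partitions recalled in Appendix A. An $N$-point space has doubling dimension at most $\log_2N$.

The lower bounds rest on known estimates for the separation modulus [3], of which we give a short proof. Let $C\subseteq\{0,1\}^D$ have Hamming diameter at most $D/4$. Let $p_i$ be the fraction of its points whose neighbour in direction $i$ also lies in $C$. Both values of coordinate $i$ have frequency at least $p_i/2$ in $C$. So two independent uniform points of $C$ differ in that coordinate with probability at least $p_i/2$. It follows that $\sum_ip_i\le D/2$.

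Every partition into such cells therefore cuts at least half of the edges of the cube. This gives $\mathrm{SEP}\ge\sqrt D/4$ for the Euclidean metric and $\mathrm{SEP}\ge D/8$ for the Hamming metric. Theorem 1 now gives all the lower bounds, including the one for Hilbert space. ∎

## Appendix C: Proofs from the Applications Section

*Proof of Corollary 2.* The map $R$ is $L$-Lipschitz, and $R(f(x))=f(x)$. ∎

*Proof of Corollary 3.* Let $Iu=\sum_i\ell_i\,u(x_i)$ be continuous piecewise tensor-product Lagrange interpolation of degree $s$ on the $m^p$ cubes of side $1/m$. Then $\sum_i\ell_i=1$ and $\sum_i|\ell_i|\le C$.

Since $I$ reproduces constants on each cube, scaling gives $\operatorname{Lip}(Iu)\le C\operatorname{Lip}(u)$. Since it reproduces Taylor polynomials of degree $s-1$, we have $\|Iu-u\|_\infty\le CMm^{-s}$ for $u=\langle f(\cdot),g\rangle$ with $g$ 1-Lipschitz. Taking the supremum over $g$ gives the same two bounds for $\sum_i\ell_if(x_i)$ in $\mathcal A(Y)$.

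Changing the data from $(\mu_i)$ to $(\mu_i')$ changes $\sum_i\ell_i(x)\mu_i$ by at most $C\max_i\mathcal W_1(\mu_i,\mu_i')$. Now apply Corollary 2. ∎

*Proof of Corollary 4.* Let $Y$ be the compact space of Theorem 2. Put $\mathcal K=\mathcal P_1(Y)$ and $X=\mathcal A(\mathcal K)$, with a point mass as origin. Identify $\mathcal K$ with the point masses in $X$. Affine extension gives the first property.

The barycenter map $\mathcal P_1(\mathcal K)\to\mathcal K$ is 1-Lipschitz and sends $\delta_k$ to $k$. If the second property failed, composing with this map would give a Lipschitz retraction of $X$ onto $\mathcal K$. This contradicts $\rho_*(Y)=\infty$. ∎

## Appendix D: Procedure Used to Evaluate the Layer

*Proof of Proposition 1.* Write $T=|\nu|(S)$ and $\bar m_w=\langle|\nu|,\Phi_w\rangle$. A node consists of fewer than $2^K\le2\sqrt\alpha$ labels. So in polynomial time we can evaluate $\Phi_w$, take the first point of its support as its anchor, and sample $w\in V_k$ with probabilities $\Phi_w(x)$.

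**Step 1 - Estimating the Normalizers**

If $m_v\le0$, put $\tilde\gamma_v=0$. Otherwise, draw $x$ proportionally to $\Phi_v|\nu|$, and then draw a witness and a label with their probabilities at $x$. The resulting child $w$ has law $\bar m_w/\bar m_v$. The variable $\bar m_vm_w^+/\bar m_w$ lies in $[0,\bar m_v]$ and has mean $Z_v$.

Let $\tilde Z_v$ be the maximum of $m_v$ and the average of $n$ independent copies of this variable, and put $\tilde\gamma_v=m_v/\tilde Z_v$. Then
$$\mathbb E\,Z_v|\tilde\gamma_v-\gamma_v|\le\mathbb E|\tilde Z_v-Z_v|\le\bar m_v/\sqrt n .$$

Define $\tilde q,\tilde t,\tilde P,\tilde R$ from $\tilde\gamma$ as in Definition 2, and let $E_k=\mathbb E\sum_{w\in V_k}|\tilde P_w-P_w|$. We have
$$Z_v|\tilde t_v-t_v|\le|\tilde P_v-P_v|+Z_v|\tilde\gamma_v-\gamma_v|.$$
Together with (4), this gives $E_k\le2E_{k-1}+2T/\sqrt n$. So the expected total variation distance from $\tilde R$ to $R_S(\nu)$ is at most $2^{K+3}T/\sqrt n$.

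**Step 2 - Sampling the Sum**

Draw $x$ from $|\nu|/T$, draw $w_K\in V_K$ with probabilities $\Phi_w(x)$, and put $w_{k-1}=\hat w_k$. Conditionally on $\tilde\gamma$, the measure
$$T\operatorname{sgn}(\nu\{x\})\sum_{k=1}^K\tilde q_{w_k}\big(\delta_{y_{w_k}}-\delta_{y_{w_{k-1}}}\big)$$
has mean $\tilde R-\delta_{y_*}$ and total variation at most $2KT$. The average of $n$ independent copies has expected total variation error at most $2KT\sqrt{N/n}$.

Each copy needs fewer than $2^{K+1}$ values of $\tilde\gamma$, which are generated on demand and stored. A polynomially large $n$ makes the sum of the two errors at most $\epsilon$. ∎
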